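# Uniqueness of Local Nash Equilibria in Polynomial Zero-Sum Games with Invertible Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for zero-sum games invert the Jacobian of the game, and then need a separate mechanism to tell local Nash equilibria from other critical points. We ask whether a polynomial game whose Jacobian is invertible everywhere can have more than one critical point at all. For general-sum games it can, even with scalar players, by Pinchuk's counterexample to the real Jacobian conjecture. We prove that for zero-sum games with scalar players it cannot: every real polynomial in two variables with nowhere vanishing Hessian determinant has a bijective gradient. No convexity, degree bound or lower bound on the determinant is needed. This follows from a growth estimate for the gradient, with a sharp exponent, that also allows singular Jacobians. We then treat games of any dimension that are quadratic in all but two directions, and show that invertibility forces uniqueness of the local Nash equilibrium exactly when one player is scalar. In these cases the damped Gauss-Newton method converges from every initialization.

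## 1 Introduction

We study unconstrained two-player zero-sum games

$$
\text{Player 1: }\min_{\mathbf x\in\mathbb R^n} f(\mathbf x,\mathbf y),\qquad\qquad \text{Player 2: }\max_{\mathbf y\in\mathbb R^m} f(\mathbf x,\mathbf y), \tag{Game 1}
$$

where $f$ is a real polynomial, possibly nonconvex-nonconcave. Write $\mathbf z=(\mathbf x,\mathbf y)$, $\omega=(\nabla_{\mathbf x}f,-\nabla_{\mathbf y}f)$ and $J=\nabla\omega$.

Gupta et al. (2024) seek local Nash equilibria of such games in two phases. A Gauss-Newton phase approaches a zero of $\omega$, and a second dynamical system rejects that zero if it is not a Nash point. To exclude spurious fixed points, they assume that $J^\top\omega\ne0$ wherever $\omega\neq0$. The simplest way for this to hold is for $J$ to be invertible everywhere, which is also what makes the unregularized Gauss-Newton step well defined.

This is a global hypothesis, and it may leave nothing to reject. *If $J$ is invertible everywhere, can the game have more than one critical point?*

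For a general-sum game with scalar players, $\omega$ is an arbitrary polynomial map of the plane, and the answer is yes (Pinchuk, 1994). Any negative answer must therefore use the zero-sum structure. Our contributions are as follows.

1. For $n=m=1$ and $f$ of degree $D$, we show that if $\det J$ keeps one sign near infinity, then either $\omega$ is constant on a line or $\|\omega(\mathbf z)\|$ grows at least like $\|\mathbf z\|^{1/(D-1)}$. The exponent is sharp (Theorem 2).
2. We deduce that, for scalar players, an everywhere invertible $J$ makes $\omega$ a diffeomorphism (Theorem 3). Thus the real Jacobian conjecture, although false in the plane, holds for planar gradient maps.
3. For games of any dimension that are quadratic in all but two directions, we show that invertibility of $J$ forces uniqueness of the local Nash equilibrium if and only if $\min(n,m)=1$ (Theorem 6).
4. We obtain global convergence of the Gauss-Newton phase (Theorem 7). We also show that uniqueness fails for algebraic payoffs, and fails under the condition on $J^\top\omega$ alone.

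We do not settle the case of general polynomials with $\min(n,m)=1<\max(n,m)$.

## 2 Related Work

**The uniformly invertible setting.** If $J^\top J\succeq\mu^2I$ for some $\mu>0$, then $\omega$ is bijective by Hadamard's global inversion theorem. Under this condition, global rates are known for Hamiltonian gradient descent (Abernethy et al., 2021), for Gauss-Newton steps in convex-concave games (Gupta et al., 2024), and for a first-order method that needs no modulus of continuity for $J$ (Su et al., 2026). In the plane, a theorem of Efimov (1968) gives injectivity when $\det J\ge c(1+\|\mathbf z\|)^{-2}$, and Fernandes et al. (2004) give a spectral criterion. These results need quantitative control of $J$ at infinity, which we do not assume.

**The pointwise invertible setting.** The real Jacobian conjecture asserted that a polynomial map with nowhere vanishing Jacobian determinant is injective. Since Pinchuk's counterexample, sufficient conditions have been given in terms of leading forms (Cima et al., 1996; Braun et al., 2016) or a component of low degree (Braun and Oréfice-Okamoto, 2016). For gradient maps with *constant* nonzero Hessian determinant, invertibility was proved by Dillen (1991) in two variables and by de Bondt (2015) in three. These are the closest results to ours. We share the use of weighted leading forms with Cima et al. and de Bondt. Doubling the variables turns a counterexample into a gradient counterexample (Meng, 2006; Campbell, 2014), so the real conjecture fails for gradients in four variables. To our knowledge, the planar gradient case with nonconstant determinant had not been decided.

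**Other settings.** Mazumdar et al. (2019), Adolphs et al. (2019) and Gupta et al. (2024) construct dynamics whose stable fixed points are local Nash equilibria. Their guarantees are local and do not concern the number of critical points.

## 3 Preliminaries

### 3.1 Game-theoretic Concepts

A *critical point* is a zero of $\omega$. A *local Nash equilibrium* is a point $(\mathbf x^*,\mathbf y^*)$ at which $\mathbf x^*$ locally minimizes $f(\cdot,\mathbf y^*)$ and $\mathbf y^*$ locally maximizes $f(\mathbf x^*,\cdot)$. Such a point is critical and satisfies $\nabla^2_{\mathbf{xx}}f\succeq0\succeq\nabla^2_{\mathbf{yy}}f$. A critical point at which both inequalities are strict is a strict local Nash equilibrium.

The maps $\omega$ and $\nabla f$ differ by a reflection. Hence $\|\omega\|=\|\nabla f\|$, and for scalar players $\det J=-\det\nabla^2f$.

### 3.2 A Global Inversion Perspective

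A map $F$ is *proper* if $\|F(\mathbf z)\|\to\infty$ as $\|\mathbf z\|\to\infty$. We use the following known results.

- **(F1)** A proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ with everywhere invertible Jacobian is a diffeomorphism (Hadamard; see Gordon, 1972).
- **(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection. For large $t$, a semialgebraic function of $t$ is continuous and monotone, and is either zero or asymptotic to $ct^\alpha$ with $c\neq0$ and $\alpha\in\mathbb Q$ (Bochnak et al., 1998).
- **(F3)** There is a non-injective polynomial map $\mathbb R^2\to\mathbb R^2$ with everywhere positive Jacobian determinant (Pinchuk, 1994).
- **(F4)** A differentiable map $\mathbb R^2\to\mathbb R^2$ is injective if, for some $\epsilon>0$, its Jacobian never has an eigenvalue in $[0,\epsilon)$ (Fernandes et al., 2004).
- **(F5)** An injective polynomial map $\mathbb R^d\to\mathbb R^d$ is surjective (Białynicki-Birula and Rosenlicht, 1962).

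Theorems 2 and 3 use only (F1) and (F2).

### 3.3 Motivation: Degeneration at Infinity

The Jacobian of a polynomial game can be invertible everywhere and still degenerate rapidly. Put $u=x+y$, $v=x-y$, $r=uv$, and

$$
f=\Phi(r)+u^5v,\qquad \Phi(r)=r-\tfrac13r^2+\tfrac1{15}r^3. \tag{1}
$$

This game is nonconvex-nonconcave and has a strict local Nash equilibrium at the origin. Using $\Phi'+2r\Phi''=(1-r)^2$, one computes

$$
\tfrac14\det J=\Phi'(r)(1-r)^2+10\left(1-\tfrac15r^2\right)u^4+25u^8 .
$$

Since $\Phi'(r)>r^2/16$, we have $|1-r|\sqrt{\Phi'(r)}\ge(r^2-r)/4>r^2/5-1$. The arithmetic-geometric mean inequality, applied to the first and last terms, then gives $\det J>0$ for $u\ne0$. For $u=0$ we have $\det J=4$.

However, along $uv=1$ with $u\to0$, the determinant decays like $\|\mathbf z\|^{-4}$. So neither Hadamard's nor Efimov's hypothesis holds. Pinchuk's map also degenerates along curves of this kind, and we need an argument that distinguishes the two situations.

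## 4 Main Results

We first treat scalar players and then higher dimensions. Proofs for this section are in Appendix A.

### 4.1 Scalar Players

Let $n=m=1$, and let $f$ have degree $D\ge2$. We consider two hypotheses.

**Assumption 1.** $J(\mathbf z)$ is invertible for every $\mathbf z$.

**Assumption 2.** Outside some compact set, $\det J$ does not take both positive and negative values.

Assumption 2 is weaker, and allows $\det J$ to vanish on unbounded curves.

**Motivation.** By (F1), uniqueness can fail under Assumption 1 only if $\nabla f$ stays bounded along a curve going to infinity. In suitable coordinates, this curve is either a line or has the form $x\sim s_0y^\alpha$. At the latter scale, $f$ is approximated by $y^aP(x/y^\alpha)$ for a polynomial $P$. The two partial derivatives and the Hessian determinant are then governed by

$$
U=P',\qquad V=aP-\alpha sP',\qquad W=(a-1)U'V-(a-\alpha)UV'. \tag{2}
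$$

In a general-sum game, $U$ and $V$ would be unrelated. Here they satisfy

$$
V'=(a-\alpha)U-\alpha sU', \tag{3}
$$

and this relation restricts where $U$ can vanish.

**Lemma 1.** *Let $\alpha<1$, $\alpha\ne0$ and $a>\alpha$. Let $P$ be a nonconstant real polynomial, and suppose that $W$ in (2) does not take both signs on $\mathbb R$. If $U(s_0)=0$ for some real $s_0\neq0$, then:*

1. *$(a-1)V(s_0)\neq0$;*
2. *if also $P(0)=0$, then $a>1$.*

The lemma says that where the leading term of $f_x$ vanishes, $f_y$ grows. This leaves straight lines as the only obstruction to properness.

**Theorem 2.** *Under Assumption 2, exactly one of the following holds:*

1. *$\omega$ is constant on some straight line;*
2. *there are $c,R>0$ such that $\|\omega(\mathbf z)\|\ge c\|\mathbf z\|^{1/(D-1)}$ whenever $\|\mathbf z\|\ge R$.*

The exponent cannot be improved, even under Assumption 1. For $f=xy+x^D$ we have $\det J=1$, and $\|\omega\|=|x|$ on the curve $y=-Dx^{D-1}$.

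**Theorem 3.** *Let $n=m=1$.*

1. *Under Assumption 1, $\omega$ is a diffeomorphism of $\mathbb R^2$. In particular, Game 1 has exactly one critical point and at most one local Nash equilibrium.*
2. *Suppose only that $J$ is invertible at the critical points and outside a compact set, and that $J^\top\omega\ne0$ wherever $\omega\ne0$. Then Game 1 still has exactly one critical point.*

Part 2 applies directly to the assumptions of Gupta et al. (2024). A polynomial game with scalar players that satisfies them can have a second critical point only if $J$ is singular on an unbounded set.

Part 1 also supplies the missing case of a statement about general-sum games.

**Corollary 4.** *Let $F:\mathbb R^2\to\mathbb R^2$ be a polynomial map with everywhere invertible Jacobian. If all matrices $\nabla F(\mathbf z)$ lie in one affine hyperplane of $\mathbb R^{2\times2}$, then $F$ is bijective.*

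This covers weighted zero-sum games and potential games. It also shows that in every planar counterexample to the real Jacobian conjecture, the four partial derivatives and the constant $1$ are linearly independent.

### 4.2 Higher-Dimensional Players

We now allow any $n,m\ge1$, and restrict the form of $f$.

**Assumption 3.** There is a subspace of codimension two on which the quadratic form $\nabla^2f(\mathbf z)$ does not depend on $\mathbf z$.

Equivalently, in some linear coordinates $(\mathbf u,\mathbf w)\in\mathbb R^2\times\mathbb R^{n+m-2}$,

$$
f=p(\mathbf u)+\mathbf w^\top B(\mathbf u)+\tfrac12\mathbf w^\top C\mathbf w, \tag{4}
$$

where $p$ and $B$ are polynomial and $C$ is a constant symmetric matrix. These coordinates may mix the two players. The class contains all games with scalar players. It also contains the doubled Pinchuk maps, which we use in the following normalized form.

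**Lemma 5.** *For every $N$ there is a polynomial map $F:\mathbb R^2\to\mathbb R^2$ with $\det\nabla F>0$ everywhere and at least $N$ zeros, such that $\nabla F$ is a positive multiple of the identity at every zero.*

**Theorem 6.** *Consider games satisfying Assumptions 1 and 3.*

1. *If $\dim\ker C\le1$, then $\omega$ is a diffeomorphism.*
2. *If $\min(n,m)=1$ and a local Nash equilibrium exists, then $\dim\ker C\le1$. Hence that equilibrium is the only critical point.*
3. *If $\min(n,m)\ge2$, then for every $N$ there is such a game with at least $N$ critical points, all of them strict local Nash equilibria.*

## 5 Global Convergence of the Gauss-Newton Phase

Under Assumption 1, the unregularized Gauss-Newton iteration for $\ell=\frac12\|\omega\|^2$ is

$$
\mathbf z_{k+1}=\mathbf z_k-\gamma_kJ(\mathbf z_k)^{-1}\omega(\mathbf z_k). \tag{5}
$$

Let $\gamma_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies the Armijo condition
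$$\ell(\mathbf z_k)-\ell(\mathbf z_{k+1})\ge\tfrac14\gamma_k\|\omega(\mathbf z_k)\|^2.$$
The analysis of (5) on a compact sublevel set is classical. Our results supply the compactness, which would otherwise have to be assumed.

**Theorem 7.** *In the setting of Theorem 3(1) or Theorem 6(1), iteration (5) converges from every $\mathbf z_0$ to the unique critical point, which is the local Nash equilibrium if one exists. There is $M>0$, depending on $f$ and $\mathbf z_0$, such that for all $k\ge16M\|\omega(\mathbf z_0)\|$,*

$$
\|\omega(\mathbf z_{k+1})\|\le M\|\omega(\mathbf z_k)\|^2\le\tfrac12\|\omega(\mathbf z_k)\|.
$$

**Proof.** Write $e_k=\|\omega(\mathbf z_k)\|$. Since $\omega$ is a diffeomorphism, $K=\{\|\omega\|\le e_0\}$ is compact. It contains all iterates, and $\|J^{-1}\|\le1/\mu$ on $K$ for some $\mu>0$. Let $L_J>0$ be a Lipschitz constant for $J$ on a ball containing the $e_0/\mu$-neighborhood of $K$, and put $M=L_J/(2\mu^2)$.

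By Taylor's theorem, a step of size $\gamma\le1$ leaves a residual of at most $(1-\gamma+M\gamma^2e_k)e_k$. If $M\gamma e_k\le\frac12$, this is at most $(1-\gamma/2)e_k$ and the step is accepted.

While $Me_k>\frac12$, we therefore have $\gamma_k\ge1/(4Me_k)$. The Armijo condition then gives $e_{k+1}\le(1-\gamma_k/4)e_k\le e_k-1/(16M)$. Once $Me_k\le\frac12$, full steps are accepted and $e_{k+1}\le Me_k^2$. Hence $e_k\to0$ and $\mathbf z_k\to\omega^{-1}(0)$. ∎

In particular, (5) finds the equilibrium of game (1) from every initialization.

## 6 Examples

We now test the hypotheses of Theorem 3. As before, $u=x+y$ and $v=x-y$.

### 6.1 Is the zero-sum structure needed?

Yes. Take $F$ from Lemma 5, and give the players polynomial costs with $\partial_xf_1=F_1$ and $\partial_yf_2=F_2$. The Jacobian of this general-sum game is invertible everywhere, and each zero of $F$ is a strict local Nash equilibrium.

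### 6.2 Must the payoff be polynomial?

Uniqueness already fails for payoffs that are analytic and algebraic. Let

$$
f=p(u)b(v)-2u,\qquad p(u)=u^3-u,\qquad b(v)=\big(v+\sqrt{1+v^2}\big)^3.
$$

The Hessian determinant in $(u,v)$ is $b'^2(\rho\,pp''-p'^2)$, where

$$
\rho=\frac{bb''}{b'^2}=1-\frac{v}{3\sqrt{1+v^2}}\in\left(\tfrac23,\tfrac43\right).
$$

This determinant is negative if $pp''<0$. It is also negative if $pp''\ge0$, because $\frac43pp''-p'^2=-(u^2+1)^2$. So Assumption 1 holds.

Both points $(u,v)=(\pm1,0)$ are critical, with $f_{xx}=12\pm6$ and $f_{yy}=-12\pm6$. Both are therefore strict local Nash equilibria.

### 6.3 Does the condition on $J^\top\omega$ suffice by itself?

No. Let $T$ be the Chebyshev polynomial of degree $2N$, and put $p(u)=\int_0^{T(u)}(1-s^2)^2ds$. Then $p$ has exactly $2N$ real zeros, all simple. Every real zero of $p'=(1-T^2)^2T'$ has $T=\pm1$, so it is also a zero of $p''$.

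By Hermite interpolation, choose a polynomial $q$ with $q'=q''=0$ at the real zeros of $p$, and $q'=q''=1$ at the real zeros of $p'$. Let

$$
f=v\,p(u)+q(u).
$$

Where $p'\ne0$, the Hessian is invertible. Where $p'=0$, we have $\nabla^2f\,\nabla f=(q''q',0)=(1,0)$ in the coordinates $(u,v)$. These coordinates are orthogonal up to a common scale, so $J^\top\omega\ne0$ wherever $\omega\ne0$.

The critical points are $(u_i,0)$ with $p(u_i)=0$, and there $f_{xx}=-f_{yy}=2p'(u_i)$. These signs alternate. The game thus satisfies Assumptions 1–3 of Gupta et al. (2024), and has $N$ strict local Nash equilibria and $N$ non-Nash critical points. Consistently with Theorem 2, $\omega$ is constant on each line where $p'(u)=0$.

## 7 Conclusion and Future Work

For polynomial zero-sum games with scalar players, pointwise invertibility of the Jacobian gives a unique critical point and a globally convergent Gauss-Newton method. Among games that are quadratic in all but two directions, uniqueness of the local Nash equilibrium persists exactly when one player is scalar.

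It remains open whether Assumption 3 can be dropped from this last statement. The first open case is injectivity of a polynomial gradient with invertible Hessian in three variables. Theorem 2 does not extend there as stated. The polynomial $(w-x^4-x^2+y^4+2y^2)^2$ has nonpositive Hessian determinant, and its gradient is constant on no line, yet this gradient vanishes on an unbounded surface.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(1) Put $\epsilon=s-s_0$. Since $U\not\equiv0$, we have $U=b\epsilon^k+O(\epsilon^{k+1})$ with $b\ne0$ and $k\ge1$. By (3),

$$
V'=-\alpha s_0kb\,\epsilon^{k-1}+O(\epsilon^k),\qquad V=V(s_0)-\alpha s_0b\,\epsilon^k+O(\epsilon^{k+1}).
$$

Substituting into (2) gives

$$
W=(a-1)V(s_0)\,U'+\alpha(1-\alpha)s_0kb^2\,\epsilon^{2k-1}+O(\epsilon^{2k}).
$$

The coefficient $\alpha(1-\alpha)s_0kb^2$ is nonzero. If $(a-1)V(s_0)=0$, then $W$ has a zero of odd order at $s_0$ and changes sign there, a contradiction.

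(2) By part 1, $a\ne1$ and $V\not\equiv0$. Suppose $a<1$. The nonzero polynomial $UV$ vanishes at $s_0$, and also at $0$ because $V(0)=aP(0)=0$. It therefore has two consecutive real zeros $s_1<s_2$. Between them,

$$
-\frac{W}{UV}=(1-a)\frac{U'}U+(a-\alpha)\frac{V'}V .
$$

Both coefficients are positive, so the right side has simple poles with positive residues at $s_1$ and $s_2$. It tends to $+\infty$ as $s\downarrow s_1$, and to $-\infty$ as $s\uparrow s_2$. Since $UV$ has one sign on $(s_1,s_2)$, the polynomial $W$ takes both signs, a contradiction. ∎

### A.2 Proof of Theorem 2

The two alternatives exclude each other. Suppose that neither holds, and put $\theta=1/(D-1)\le1$.

**Step 1: an escaping curve.** By (F2), there is a semialgebraic curve $\zeta(r)$ of minimizers of $\|\nabla f\|$ on the circles $\|\mathbf z\|=r$. The function $r^{-\theta}\|\nabla f(\zeta(r))\|$ is semialgebraic. Its lower limit is $0$ because alternative 2 fails, so it tends to $0$.

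The unit vector $\zeta(r)/r$ also converges, and we rotate coordinates so that its limit is $(0,1)$. Using the second coordinate as parameter, we obtain a semialgebraic function $\xi(t)=o(t)$ with

$$
\|\nabla f(\xi(t),t)\|=o(t^\theta)\qquad(t\to+\infty). \tag{6}
$$

If $\xi$ has a finite limit, translate $x$ to make that limit $0$. Then subtract from $f$ its terms of degree at most one. These operations preserve (6), the sign condition on $\det\nabla^2f$, and the failure of alternative 1. Write $f=\sum_{2\le i+j\le D}f_{ij}x^iy^j$.

The gradient is not constant on the line $x=0$. Hence

$$
f_{0j}\ne0\text{ for some }j\ge2,\qquad\text{or}\qquad f_{1j}\ne0\text{ for some }j\ge1. \tag{7}
$$

In particular, $\|\nabla f(0,t)\|$ grows at least linearly, so $\xi$ is not eventually zero. By (F2),

$$
\xi(t)\sim s_0t^\alpha,\qquad s_0\ne0,\quad\alpha<1,\quad\alpha\ne0.
$$

**Step 2: the leading form.** Give $x$ weight $\alpha$, which may be negative, and give $y$ weight $1$. Define

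$$
a=\max\{\alpha i+j: f_{ij}\ne0\},\qquad \bar f=\sum_{\alpha i+j=a}f_{ij}x^iy^j,\qquad P(s)=\bar f(s,1).
$$

Distinct monomials of $\bar f$ have distinct exponents $i$, so $P\not\equiv0$. By (7),

$$
a\ge\min\{2,1+\alpha\}=1+\alpha. \tag{8}
$$

For $y>0$ and $s=x/y^\alpha$, we have $\bar f=y^aP(s)$. With the notation (2), it follows that $\bar f_x=y^{a-\alpha}U(s)$ and $\bar f_y=y^{a-1}V(s)$. The Jacobian determinant of this pair with respect to $(s,y)$ is $y^{2a-\alpha-2}W(s)$. Multiplying by $\partial s/\partial x=y^{-\alpha}$ gives $\det\nabla^2\bar f=y^{2a-2\alpha-2}W(s)$.

As $t\to\infty$, the polynomials $t^{-a}f(t^\alpha x,ty)$ converge coefficientwise to $\bar f$. Therefore, locally uniformly in $s$,

$$
\begin{aligned}
t^{\alpha-a}f_x(st^\alpha,t)&\to U(s),\\
t^{1-a}f_y(st^\alpha,t)&\to V(s),\\
t^{2+2\alpha-2a}\det\nabla^2f(st^\alpha,t)&\to W(s).
\end{aligned} \tag{9}
$$

The points $(st^\alpha,t)$ leave every compact set. By Assumption 2, $W$ does not take both signs.

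**Step 3: locating $a$.** Evaluate (9) at $s=\xi(t)/t^\alpha\to s_0$. By (8), $a-\alpha\ge1\ge\theta$, so (6) forces $U(s_0)=0$.

If $P$ were constant, then $\bar f=f_{0a}y^a$ with $a\ge2$, and $V=af_{0a}\ne0$. Then $|f_y|$ would grow at least linearly along the curve, contradicting (6). So $P$ is nonconstant and Lemma 1 applies.

Part 1 of the lemma gives $V(s_0)\ne0$. Thus $|f_y|$ has exact order $t^{a-1}$ along the curve, and (6) gives $a<1+\theta\le2$. A monomial $y^j$ with $j\ge2$ therefore cannot occur in $\bar f$, so $P(0)=0$. Part 2 of the lemma now gives

$$
0<a-1<\frac1{D-1}. \tag{10}
$$

**Step 4: the denominator of $a$.** Since $P$ is nonconstant and $P'$ has a nonzero root, $\bar f$ has at least two monomials, say $x^iy^j$ and $x^{i'}y^{j'}$. Since $P(0)=0$, we may take $1\le i<i'\le D$.

Put $k=i'-i\le D-1$. Equality of the two weights gives $k\alpha=j-j'\in\mathbb Z$. Hence $k(a-1)=k\alpha i+kj-k$ is an integer. By (10), it lies strictly between $0$ and $1$, a contradiction. ∎

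### A.3 Proof of Theorem 3

In both parts, $J$ is invertible outside a disc. The complement of a disc is connected, so Assumption 2 holds. If $\omega$ were constant on a line, then $J$ would be singular along the whole line. Theorem 2 therefore shows that $\omega$ is proper, and part 1 follows from (F1).

For part 2, the function $\ell=\frac12\|\omega\|^2$ has compact sublevel sets, and $\nabla\ell=J^\top\omega$ vanishes only at zeros of $\omega$. At each zero, $\nabla^2\ell=J^\top J\succ0$. So there are finitely many zeros, and each has an open basin under the flow $\dot{\mathbf z}=-\nabla\ell$.

Every forward trajectory is bounded and converges to one of these zeros. The basins thus partition the plane into nonempty open sets. By connectedness, there is exactly one. ∎

### A.4 Proof of Corollary 4

By (F5), it suffices to prove injectivity. Write the hyperplane as $\operatorname{tr}(A\nabla F)=\tau$ with $A\ne0$ and $\tau\ge0$.

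Suppose first that $A$ is invertible, and put $G=AF$. If $\tau=0$, then $G$ is divergence-free, so $G=(g_y,-g_x)$ for a polynomial $g$. Since $\det\nabla^2g=\det\nabla G\neq0$, Theorem 3 applies.

If $\tau>0$, the conclusion follows from (F4). When $\det\nabla G<0$, one eigenvalue is negative and the other exceeds $\tau$, so (F4) applies to $G$. When $\det\nabla G>0$, both eigenvalues have positive real part, so (F4) applies to $-G$.

Now suppose that $A$ has rank one. After linear changes in the source and target, $\partial_yF_1=\tau$, so $F_1=\tau y+p(x)$. If $\tau=0$, then $p'$ never vanishes. In either case, each level set of $F_1$ is a connected smooth curve. The function $F_2$ is strictly monotone along it, so $F$ is injective. ∎

### A.5 Proof of Lemma 5

Let $F_0$ be the map in (F3). By the inverse function theorem, there is a disc in which every point has at least two preimages. The zero set of any polynomial local diffeomorphism is discrete and algebraic, hence finite.

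Starting from the identity, repeatedly replace $F$ by $F\circ A\circ F_0$. Here $A$ is a dilation followed by a translation, chosen to map the disc onto one containing all zeros of $F$. Each replacement keeps the Jacobian determinant positive and at least doubles the number of zeros. Stop when there are at least $N$.

Rotate the source so that the zeros have distinct first coordinates and distinct second coordinates. Consider shears $(s,t)\mapsto(s,t+h(s))$ and $(s,t)\mapsto(s+h(t),t)$ with $h$ polynomial. By Hermite interpolation, such a shear can fix every zero, have a prescribed elementary shear matrix as its derivative at one zero, and have derivative $I$ at the others.

These matrices generate $SL_2(\mathbb R)$. Precomposing $F$ with finitely many such shears therefore replaces $\nabla F$ by $\sqrt{\det\nabla F}\,I$ at each zero. The zero set is unchanged because shears are bijective. ∎

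### A.6 Proof of Theorem 6

(1) Subtracting a linear function preserves the hypotheses, so it suffices to show that $f$ has exactly one critical point. Choose coordinates $\mathbf w=(\mathbf w_1,\lambda)$ in which $C=C_1\oplus0$ with $C_1$ invertible, and split $B=(B_1,b)$ accordingly. If $C$ is invertible, $\lambda$ and $b$ are absent.

The equation $\nabla_{\mathbf w_1}f=0$ has the unique solution $\mathbf w_1=-C_1^{-1}B_1(\mathbf u)$. Substituting it gives the polynomial

$$
\tilde f=q(\mathbf u)+\lambda b(\mathbf u),\qquad q=p-\tfrac12B_1^\top C_1^{-1}B_1 .
$$

The critical points of $\tilde f$ correspond bijectively to those of $f$. Its Hessian is the Schur complement of $C_1$ in $\nabla^2f$, so it is invertible everywhere. If $\lambda$ is absent, Theorem 3 finishes the proof.

Otherwise, put $\mathbf t=(-\partial_2b,\partial_1b)$. Then

$$
\det\nabla^2\tilde f=-\mathbf t^\top(\nabla^2q+\lambda\nabla^2b)\,\mathbf t .
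$$

This is nonzero for every real $\lambda$. Hence $\mathbf t\ne0$, $\mathbf t^\top\nabla^2b\,\mathbf t=0$ and $\mathbf t^\top\nabla^2q\,\mathbf t\ne0$ everywhere. The level sets of $b$ are thus smooth curves of zero curvature that are closed in the plane, so their components are complete lines. These lines are disjoint, hence parallel.

After a linear change of $\mathbf u$, we have $b=b(u_1)$, and neither $b'$ nor $\partial_2^2q$ vanishes. A univariate polynomial with nowhere vanishing derivative is a bijection of $\mathbb R$. The critical point equations

$$
b(u_1)=0,\qquad\partial_2q(u_1,u_2)=0,\qquad\partial_1q+\lambda b'(u_1)=0
$$

therefore determine $u_1$, $u_2$ and $\lambda$ uniquely, in that order.

(2) At a local Nash equilibrium, $\nabla^2f$ is positive semidefinite on an $n$-dimensional subspace and negative semidefinite on an $m$-dimensional one. Being invertible, it has signature $(n,m)$. A subspace on which this quadratic form vanishes has dimension at most $\min(n,m)=1$. The space $\{0\}\times\ker C$ is such a subspace.

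(3) For $n=m=2$, apply the doubling construction to the map $F$ of Lemma 5:

$$
f(\mathbf x,\mathbf y)=(\mathbf x-\mathbf y)^\top F(\mathbf x+\mathbf y).
$$

With $\mathbf u=\mathbf x+\mathbf y$ and $\mathbf w=\mathbf x-\mathbf y$, this has the form (4) with $C=0$. Its Hessian determinant in these coordinates is $(\det\nabla F)^2>0$.

The critical points are given by $F(\mathbf u)=0$ and $\mathbf w=0$. At each of them, $\nabla F=\sigma I$ with $\sigma>0$. The quadratic part of $f$ there is $\sigma(\|\delta\mathbf x\|^2-\|\delta\mathbf y\|^2)$, so the point is a strict local Nash equilibrium. For larger $n$ or $m$, add $\sum_{i>2}x_i^2-\sum_{j>2}y_j^2$. ∎
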